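# Sharp Local Convergence Radii for Chebyshev–Halley-Type Methods with One Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract-** Argyros and George proved a local convergence theorem for a one-parameter family containing the methods of Chebyshev and Halley. It uses four majorant functions: $w_0$ and $w$ for the variation of $F'$, $v$ for the size of $F'$, and $z$ for the size of $F''$. Under the same hypotheses we obtain a quadratic error bound and a convergence radius $R$ that is strictly larger than theirs for all nondegenerate majorants. Suppose in addition that $R$ is less than the radius of the ball on which the hypotheses are imposed, and that either $v\ge 1+w_0$ (a choice that is always available) or $w_0\ge w$. We prove that $R$ and our one-step error bound are then the best possible over all Banach spaces, for every real value of the parameter. For scalar equations and nondegenerate majorants we find the exact radius, within the same ball, with no restriction on $v$.

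**Keywords:** *Chebyshev–Halley methods, Banach space, local convergence, optimal radius.*

**MSC 2010:** 65J15, 49M15, 47J25.

## I. Introduction

Consider the equation
$$F(x)=0, \tag{1.1}$$
where $F$ maps an open convex subset $\Omega$ of a real Banach space $\mathcal B_1$ into a real Banach space $\mathcal B_2$. A local convergence theorem gives a ball about a solution $x^*$ from which an iterative method is certain to converge. We ask for the largest ball that a given set of bounds on $F$ can guarantee.

For methods that evaluate $F''$, it is useful to have an answer that does not require $F''$ to be Lipschitz. An example, taken from [2] with an absolute value inserted, is the Hammerstein operator on $C[0,1]$ given by
$$F(x)(s)=x(s)-\int_0^1 Q(s,t)\Big(\tfrac12|x(t)|^{5/2}+\tfrac18x(t)^2\Big)dt,\qquad Q(s,t)=\min\{s,t\}-st. \tag{1.2}$$
Its second derivative is bounded near the solution $x^*=0$, but is not Lipschitz there.

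We study the family of Ezquerro and Hernández [5],
$$\begin{aligned}x_{n+1}&=x_n-\big[I+M_n+\alpha M_n^2(I-M_n)^{-1}\big]\Delta_n,\\ \Delta_n&=F'(x_n)^{-1}F(x_n),\qquad M_n=\tfrac12F'(x_n)^{-1}F''(x_n)(\Delta_n,\cdot),\end{aligned} \tag{1.3}$$
where $\alpha\in\mathbb R$. Chebyshev's method is the case $\alpha=0$ and Halley's method is the case $\alpha=1$. Argyros and George [2, Theorem 2.1] assumed conditions (2.9)–(2.12) below and proved that $\|x_{n+1}-x^*\|\le \bar f(\|x_n-x^*\|)\|x_n-x^*\|$ for $x_0\in B(x^*,r)$. Here $r$ is the least positive root of $\bar f(t)=1$, and
$$\begin{aligned}\bar f(t)&=\frac{\int_0^1w((1-\theta)t)d\theta}{1-w_0(t)}+\bar u(t)\,\frac{\bar q(t)\big(1+|\alpha-1|\bar q(t)\big)}{1-\bar q(t)},\\ \bar u(t)&=\frac{\int_0^1v(\theta t)d\theta}{1-w_0(t)},\qquad \bar q(t)=\frac{t\,z(t)\bar u(t)}{2(1-w_0(t))}.\end{aligned} \tag{1.4}$$

Optimal radii for Newton's method are known from the work of Traub and Woźniakowski [12], Wang [13] and Ferreira [6]. Huang and Ma [10] treated the related Euler–Halley family under a generalized Lipschitz condition on $F''$. They found the exact radius for nonpositive values of its parameter, which include Chebyshev's method, and estimates for positive values, which include Halley's method. Further sufficient radii appear in [1, 3, 4]. We know of no earlier optimal radius for (1.3) under the hypotheses of [2].

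We replace $r$ by a radius $R\ge r$ that depends on $\alpha$ only through $|\alpha|$. For nondegenerate majorants we show that $R>r$, and we construct smooth operators with nonconvergent orbits at every distance beyond an explicit number $R^+\ge R$. This requires $R^+$ to be less than the radius of the ball on which the hypotheses are imposed. The two numbers coincide if $v\ge1+w_0$ or $w_0\ge w$. For instance, if all that is known is $\|F'(x^*)^{-1}F''(x)\|\le b$, then the exact radius for Halley's method is
$$\frac{7-\sqrt{17}}{8b}\approx\frac{0.360}{b},$$
whereas (1.4) gives about $0.290/b$.

Proving optimality by a two-cycle of an odd scalar function is a known device for Newton's method [6, 13]; see also [9]. We adapt it to (1.3), but it settles only the case $\alpha\ge0$. For $\alpha<0$ the radius on the real line turns out to be strictly larger, and we use an infinite-dimensional construction.

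Section II contains the convergence theorem and the two optimality theorems. Section III gives closed formulas and numerical comparisons.

## II. Local Convergence

We first introduce the scalar functions. Fix $\rho\in(0,\infty]$. Let $w_0:[0,\infty)\to[0,\infty)$ and $w,v,z:[0,\rho)\to[0,\infty)$ be continuous and nondecreasing, with $w_0(0)=w(0)=0$ and $v(0)\ge1$. In [2], $\rho$ is the least positive root $\rho_0$ of $w_0(t)=1$. Put
$$\ell=\liminf_{s\downarrow0}\frac{w(s)}s\in[0,\infty],\qquad b(t)=\min\{z(t),\ell\}.$$
We call the majorants *nondegenerate* if $w_0(t)>0$ and $b(t)>0$ for $0<t<\rho$. If this fails, the hypotheses below force $F$ to be affine near $x^*$.

Our proofs apply to all methods of the weight-function form (compare [7])
$$x_{n+1}=x_n-H(M_n)\Delta_n,\qquad H(m)=\sum_{k\ge0}c_km^k,\quad c_k\in\mathbb R,\quad c_0=c_1=1. \tag{2.1}$$
Let $\kappa$ be the radius of convergence of $H$, and let $K(m)=\sum_{k\ge0}|c_k|m^k$. We assume throughout that $K(\bar m)=2$ for some $\bar m\in(0,\kappa)$. Necessarily $\bar m\le1$. The assumption holds for (1.3), where
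$$H(m)=H_\alpha(m)=1+m+\frac{\alpha m^2}{1-m},\qquad K(m)=1+m+\frac{|\alpha|m^2}{1-m}.$$

For $s,t\in[0,\rho)$ define
$$d_0(s,t)=\min\Big\{w(|s-t|),\ w_0(s)+w_0(t),\ \Big|\int_s^tz(\sigma)d\sigma\Big|\Big\},\qquad d(s,t)=\inf\sum_{i=1}^kd_0(s_{i-1},s_i), \tag{2.2}$$
where the infimum is over all finite chains $s=s_0,s_1,\dots,s_k=t$ in $[0,\rho)$. The use of a sum of two center bounds in place of $w$ is familiar from the work of Argyros and his coauthors.

The function $d$ is a pseudometric. Neither of the maps $\sigma\mapsto\min\{\sigma,t\}$ and $\sigma\mapsto\theta\sigma$, $0\le\theta\le1$, increases $d_0$. Hence, for $s\le t$, the chains in (2.2) may be confined to $[0,t]$, and
$$d(\theta s,\theta t)\le d(s,t),\qquad d(s,t)\le b(t)(t-s). \tag{2.3}$$
The second inequality follows from $d(s,t)\le z(t)(t-s)$ and from $d(s,t)\le\lceil(t-s)/h\rceil w(h)$, which holds for all small $h>0$. In particular, $d$ is continuous. Set
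$$a(t)=d(0,t),\qquad V(s)=\inf_{0\le\sigma<\rho}\{v(\sigma)+d(\sigma,s)\}.$$
The second formula is McShane's construction [11], and only $\sigma\le s$ need be considered in it. By (2.3), $a$ and $V$ are nondecreasing. Also $a\le w_0$, $1\le V\le v$ and $|V(s)-V(s')|\le d(s,s')$.

For $0\le s\le t$ put
$$p_t(s)=\min\{V(s),\ 1-a(t)+d(s,t)\}.$$
Then
$$p_t(0)=1,\qquad p_t(t)=1-a(t)\le p_t(s)\le v(s),\qquad |p_t(s)-p_t(s')|\le d(s,s'). \tag{2.4}$$
When $a(t)<1$, define
$$N(t)=\frac{\int_0^1d(\theta t,t)d\theta}{1-a(t)},\qquad u(t)=\frac{\int_0^1p_t(\theta t)d\theta}{1-a(t)},\qquad q(t)=\frac{t\,b(t)u(t)}{2(1-a(t))}. \tag{2.5}$$
We have
$$\frac{p_t(\theta t)}{1-a(t)}=\min\Big\{\frac{V(\theta t)}{1-a(t)},\ 1+\frac{d(\theta t,t)}{1-a(t)}\Big\}. \tag{2.6}$$
It follows that $N,u,q$ are continuous and nondecreasing, that $1\le u\le1+N$, and that $N(0)=q(0)=0$.

When $a(t)<1$ and $q(t)<\kappa$, let
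$$g(t)=N(t)+u(t)\big(K(q(t))-1\big),\qquad g_0(t)=u(t)K(q(t))-1. \tag{2.7}$$
Set $g=g_0=\infty$ elsewhere in $[0,\rho)$. Both functions are nondecreasing and vanish at $0$. They are continuous on the relatively open interval where they are finite, and there $g-g_0=1+N-u\ge0$. Therefore the radii
$$R=\sup\{t\in[0,\rho):g(t)<1\},\qquad R^+=\sup\{t\in[0,\rho):g_0(t)<1\} \tag{2.8}$$
satisfy $0<R\le R^+\le\rho$.

We write $B$ and $\bar B$ for open and closed balls, and put $\Omega_0=\Omega\cap B(x^*,\rho)$. The hypotheses of [2] are the following *conditions* (A). The operator $F$ is continuously Fréchet differentiable on $\Omega$ and twice differentiable on $\Omega_0$, with $F(x^*)=0$ and $F'(x^*)^{-1}\in L(\mathcal B_2,\mathcal B_1)$, and
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le w_0(\|x-x^*\|),\quad x\in\Omega, \tag{2.9}$$
$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le w(\|x-y\|),\quad x,y\in\Omega_0,\ \|x-y\|<\rho, \tag{2.10}$$
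$$\|F'(x^*)^{-1}F'(x)\|\le v(\|x-x^*\|),\quad x\in\Omega_0, \tag{2.11}$$
$$\|F'(x^*)^{-1}F''(x)\|\le z(\|x-x^*\|),\quad x\in\Omega_0. \tag{2.12}$$

**Theorem 2.1** *Assume (A). Let $t_0=\|x_0-x^*\|<R$ and $\bar B(x^*,t_0)\subseteq\Omega$. Then the iterates of (2.1), and in particular those of (1.3), are well defined, remain in $\bar B(x^*,t_0)$ and converge to $x^*$. They satisfy*
$$\|x_{n+1}-x^*\|\le g(\|x_n-x^*\|)\,\|x_n-x^*\|\le C_0\|x_n-x^*\|^2, \tag{2.13}$$
*where*
$$C_0=\Big(1+\frac{u(t_0)}{\bar m}\Big)\frac{b(t_0)u(t_0)}{2(1-a(t_0))}.$$
*Further, put $a(t)=w_0(t)$ for $t\ge\rho$. If $\int_0^1a(\theta r^*)d\theta<1$, then $F$ has no zero other than $x^*$ in $\Omega\cap\bar B(x^*,r^*)$.*

**Proof.** Replacing $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$, we may assume that $x^*=0$ and $F'(0)=I$. Let $x\in\Omega_0$ with $t=\|x\|>0$, and put $D(s)=F'(sx/t)$ for $0\le s\le t$. Conditions (2.9), (2.10), (2.12) and the mean value inequality give $\|D(s)-D(s')\|\le d_0(s,s')$. Summing along chains and then using (2.11), we get
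$$\|D(s)-D(s')\|\le d(s,s'),\qquad\|D(s)\|\le V(s). \tag{2.14}$$
Difference quotients in (2.10) give $\|F''(x)\|\le\ell$, so $\|F''(x)\|\le b(t)$.

Now suppose that $t\le t_0$. Then $\|D(t)-I\|\le a(t)<1$, so $D(t)$ is invertible and $\|D(t)^{-1}\|\le1/(1-a(t))$. By (2.14) and (2.6),
$$\|D(t)^{-1}D(s)-I\|\le\frac{d(s,t)}{1-a(t)},\qquad\|D(t)^{-1}D(s)\|\le\frac{p_t(s)}{1-a(t)}.$$
Let $\Delta$ and $M$ be the quantities in (1.3) at the point $x$. Since $\Delta=\int_0^1D(t)^{-1}D(\theta t)x\,d\theta$, we obtain
$$\|x-\Delta\|\le N(t)t,\qquad\|\Delta\|\le u(t)t,\qquad\|M\|\le q(t). \tag{2.15}$$
From $g(t)<1$ we get $K(q(t))<2$, that is, $q(t)<\bar m$. Thus $H(M)$ and $(I-M)^{-1}$ exist, and
$$\|x-H(M)\Delta\|\le\|x-\Delta\|+\sum_{k\ge1}|c_k|\,\|M\|^k\|\Delta\|\le g(t)t\le g(t_0)t.$$
As $g(t_0)<1$, induction gives the existence and convergence of the iterates and the first inequality in (2.13). By (2.3) we have $N(t)\le q(t)$, and convexity of $K$ gives $K(q(t))-1\le q(t)/\bar m$. Hence $g(t)\le C_0t$.

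The uniqueness argument is the usual one. By (2.14) and (2.9), $\|F'(x)-I\|\le a(\|x\|)$ throughout $\Omega$. If $y^*\in\Omega\cap\bar B(0,r^*)$ is a zero, then $T=\int_0^1F'(\theta y^*)d\theta$ satisfies $\|T-I\|<1$ and $Ty^*=0$. So $y^*=0$. ∎

The next two theorems show how far Theorem 2.1 is optimal.

**Theorem 2.2** *Let the majorants be nondegenerate, and let $X=\ell^\infty\times\ell^2$ with the maximum norm.*

*(a) If $R^+<\rho$, then for every $t>R^+$ there are a $C^\infty$ operator $F:X\to X$ satisfying (A) with $x^*=0$ and a point $x_0$ such that the iterates of (2.1) are well defined and $\|x_n\|=t$ for all $n\ge0$.*

*(b) If $0<t<R^+$ and $\epsilon>0$, there are a $C^\infty$ operator $F:X\to X$ satisfying (A) with $x^*=0$ and a point $x_0$ such that $\|x_0\|=t$ and $\|x_1\|\ge(g_0(t)-\epsilon)t$.*

*(c) Suppose that*
$$v\ge1+a\ \text{ on }[0,R),\qquad\text{or}\qquad w_0\ge w\ \text{ on }[0,R). \tag{2.16}$$
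*The first alternative holds whenever $v\ge1+w_0$. Then $g_0=g$ on $[0,R)$ and $R^+=R$. Consequently the factor $g(t)$ in (2.13) cannot be lowered at any $t\in(0,R)$. If $R<\rho$, then $R$ is the largest convergence radius valid for all Banach spaces and all operators satisfying (A).*

For scalar equations and method (1.3), let $R_1$ be the supremum of those $t\in[0,\rho)$ for which
$$a(t)<1,\qquad q(t)<1,\qquad 0<u(t)H_\alpha(m)<2\ \text{ whenever }|m|\le q(t). \tag{2.17}$$
By monotonicity and continuity, these $t$ form the interval $[0,R_1)$.

**Theorem 2.3** *Let $\mathcal B_1=\mathcal B_2=\mathbb R$ and $\alpha\in\mathbb R$, and let the majorants be nondegenerate.*

*(a) Under (A), method (1.3) converges to $x^*$ whenever $t_0=|x_0-x^*|<R_1$ and $\bar B(x^*,t_0)\subseteq\Omega$.*

*(b) If $R_1<\rho$, then for every $t>R_1$ there is a $C^\infty$ function $F:\mathbb R\to\mathbb R$ satisfying (A) with $x^*=0$ for which $t$ is a fixed point of (1.3) or $\{t,-t\}$ is a two-cycle.*

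*(c) If $\alpha\ge0$, then $R_1=R^+$. If $\alpha<0$ and $R^+<\rho$, then $R_1>R^+$.*

The proofs rest on two lemmas. In both, the majorants are nondegenerate and we fix numbers $\tau,t$ with
$$0<\tau<\rho,\qquad a(\tau)<1,\qquad t>\tau.$$
A hat denotes a function frozen at $\tau$; for example, $\hat w(s)=w(\min\{s,\tau\})$ for $s\ge0$. We write $s^+=\max\{s,0\}$.

Since $\ell>0$, we can choose $\mu>0$ with
$$w(s)\ge\mu s\ \text{ on }[0,\tau],\qquad z(\tau/2)\ge\mu,\qquad w_0(\tau/2)\ge\mu\tau. \tag{2.18}$$
Then $d_0(s,s')\ge\mu|(s-\tau/2)^+-(s'-\tau/2)^+|$ for $s,s'\in[0,\tau]$, so $a(\tau)\ge\mu\tau/2>0$. By (2.4), $p_\tau$ is nonconstant and $u(\tau)>1$.

**Lemma 2.4** *There are $\delta>0$ with $\tau+3\delta<t$ and an even $C^\infty$ function $P:\mathbb R\to\mathbb R$ such that $P(0)=1$, $P(s)=1-a(\tau)$ for $|s|\ge t-\delta$, and, for all real $s,s'$,*
$$\begin{gathered}1-a(\tau)\le P(s)\le\hat v(|s|),\qquad|P(s)-1|\le\hat w_0(|s|),\\|P(s)-P(s')|\le\hat w(|s-s'|),\qquad|P'(s)|\le\hat b(|s|).\end{gathered} \tag{2.19}$$
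*Moreover, $\bar P:=t^{-1}\int_0^tP(s)ds>(1-a(\tau))u(\tau)$.*

**Proof.** We insert a flat piece into $p=p_\tau$ at a maximum point $s_*\in[0,\tau]$ and then smooth the result. Put
$$\pi(s)=\min\Big\{\tau,\ \min\{s^+,s_*\}+\big(s-s_*-(t-\tau-3\delta)\big)^+\Big\}.$$
This function is nondecreasing and $1$-Lipschitz. It satisfies $0\le\pi(s)\le\min\{s^+,\tau\}$ and equals $\tau$ for $s\ge t-3\delta$. Take a smooth probability density $k_\delta$ supported in $[\delta,2\delta]$ and set
$$P(s)=\int p\big(\pi(|s|-\sigma)\big)k_\delta(\sigma)d\sigma.$$
Then $P=1$ on $[-\delta,\delta]$, $P$ is smooth, and $P(s)=p(\tau)$ for $|s|\ge t-\delta$. The inequalities (2.19) follow by applying (2.4), $d\le d_0$ and (2.3) under the integral.

As $\delta\to0$, the integral $\int_0^tP$ tends to $\int_0^\tau p+(t-\tau)p(s_*)$. The mean of $p$ on $[0,\tau]$ is $(1-a(\tau))u(\tau)$, and $p(s_*)$ is strictly larger because $p$ is nonconstant. So the last assertion holds for small $\delta$. ∎

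For $0\le\lambda\le1$ define
$$\begin{gathered}f_\lambda(s)=(1-\lambda)s+\lambda\int_0^sP,\qquad A_\lambda=1-\lambda a(\tau),\qquad\beta_\lambda=\lambda b(\tau),\\U_\lambda=\frac{f_\lambda(t)}{tA_\lambda}=1+\frac{\lambda(\bar P-1+a(\tau))}{A_\lambda},\qquad m_\lambda=\frac{\beta_\lambda tU_\lambda}{2A_\lambda}.\end{gathered}$$
The function $f_\lambda$ is odd, with $f_\lambda'\ge A_\lambda>0$ and $|f_\lambda''|\le\beta_\lambda$. For $|s|\ge t-\delta$ we have $f_\lambda'(s)=A_\lambda$. The numbers $U_\lambda$ and $m_\lambda$ are continuous and strictly increasing in $\lambda$, and
$$U_0=1,\qquad m_0=0,\qquad U_1>u(\tau),\qquad m_1>q(\tau). \tag{2.20}$$

The second lemma allows us to prescribe $F''$ at chosen points without violating (A). Let $Y$ be an $\ell^\infty$-sum of Banach spaces. The norm of a linear or bilinear map into $Y$ is then the supremum of the norms of its components.

**Lemma 2.5** *Let $0<\lambda<1$. Let $F_0:Y\to Y$ be $C^\infty$ with $F_0(0)=0$, and suppose that for all $x,x'\in Y$,*
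$$\begin{gathered}\|F_0'(x)-I\|\le\lambda\hat w_0(\|x\|),\qquad\|F_0'(x)-F_0'(x')\|\le\lambda\hat w(\|x-x'\|),\\\|F_0'(x)\|\le\hat v(\|x\|),\qquad\|F_0''(x)\|\le\lambda\hat b(\|x\|).\end{gathered} \tag{2.21}$$
*Let $E_h:Y\to Y$, $0<h<1$, be $C^\infty$ maps vanishing on $B(0,\tau)$. Suppose that there are constants $C$ and $A'<1$, independent of $h$, such that:*

*(i) $\|E_h'(x)\|\le Ch$ and $\|E_h''(x)\|\le\lambda b(\tau)+Ch$ for all $x$;*

*(ii) for each component $i$, we have $\|F_{0,i}'(x)\|\le A'$ and $F_{0,i}''(x)=0$ on the support of $E_{h,i}$.*

*Then, for small $h$, $F=F_0+E_h$ satisfies (A) with $\Omega=Y$ and $x^*=0$. In fact (2.9)–(2.12) hold on all of $Y$ with $\hat w_0,\hat w,\hat v,\hat z$.*

**Proof.** Put $\lambda'=(1+\lambda)/2$. Since $\lambda'b(\tau)<\ell$, there is $s_0\in(0,\tau]$ such that $\lambda'b(\tau)s\le w(s)$ on $[0,s_0]$. Take $h$ with
$$Ch\le\min\big\{1-A',\ (\lambda'-\lambda)b(\tau),\ (1-\lambda)w_0(\tau),\ \tfrac12(1-\lambda)w(s_0)\big\}.$$
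On $B(0,\tau)$ we have $F=F_0$. Let $\|x\|\ge\tau$. Then $\|F'(x)-I\|\le\lambda w_0(\tau)+Ch\le w_0(\tau)$. Each component $F_i$ either agrees with $F_{0,i}$ near $x$, or satisfies $\|F_i'(x)\|\le A'+Ch\le1$ and $\|F_i''(x)\|\le\lambda'b(\tau)$. This proves (2.9), (2.11) and (2.12).

It also shows that $F'$ is Lipschitz with constant $\lambda'b(\tau)$, which gives (2.10) for $\|x-x'\|\le s_0$. For $\|x-x'\|>s_0$,
$$\|F'(x)-F'(x')\|\le\lambda\hat w(\|x-x'\|)+2Ch\le\hat w(\|x-x'\|).\qquad∎$$

Our perturbations are built from two functions. The first is an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ for $|s|\le t-\delta$ and $1$ for $|s|\ge t-\delta/2$. The second is
$$\varphi_h(s)=h^2\Big(1-\cos\frac{s-t}h\Big),$$
which satisfies
$$\varphi_h(t)=\varphi_h'(t)=0,\quad\varphi_h''(t)=1,\qquad|\varphi_h|\le2h^2,\quad|\varphi_h'|\le h,\quad|\varphi_h''|\le1. \tag{2.22}$$

**Proof of Theorem 2.2.** Fix $\tau\in(0,\rho)$ with $g_0(\tau)\le1$, and fix $t>\tau$. We shall make $M_n$ act as a signed shift, so that on certain coordinates all the terms $c_kM_n^k\Delta_n$ have the same sign. Each iteration uses up one block of coordinates of $\ell^\infty$. The $\ell^2$ component records which block is to be used next.

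*Step 1: the parameters.* Let $\lambda_1$ be the largest $\lambda\in[0,1]$ with $m_\lambda\le\bar m$. Then $U_{\lambda_1}K(m_{\lambda_1})>1+g_0(\tau)$. Indeed, this follows from (2.20) if $\lambda_1=1$, and otherwise from $K(\bar m)=2$ and $U_{\lambda_1}>1$. Since $g_0(\tau)>0$, there is $\lambda\in(0,\lambda_1)$ with
$$U_\lambda K(m_\lambda)=1+g_0(\tau)\le2. \tag{2.23}$$
Fix this $\lambda$ and write $f,A,\beta,U,m$ without the index. We have $0<m<\bar m$ and $K(m)<2$. Put $\gamma=\min\{t,\beta t^2/2\}$. Choose $\varepsilon_k\in\{-1,1\}$ with $\varepsilon_kc_k=|c_k|$, so that $\varepsilon_0=\varepsilon_1=1$.

*Step 2: the operator $F_0$.* Index the coordinates of $\ell^\infty$ by pairs of integers $i=(j,k)$ with $j\ge0$, $k\ge1$. Write $x=(\xi,y)\in X$, and let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. We regard $X$ as the $\ell^\infty$-sum of copies of $\mathbb R$ and one copy of $\ell^2$, and give the $\ell^2$ component the index $\circ$.

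Let $\psi$ be smooth and nondecreasing, equal to $0$ on $[0,\gamma/4]$ and to $1$ on $[\gamma/2,\infty)$. For $0<\eta<1$ set
$$F_0(\xi,y)=\big((f(\xi_i))_i,\ y-\eta\Phi(y)\big),\qquad\Phi(y)=\psi(\|y\|)y.$$
The scalar components obey the bounds (2.21), by (2.19). The derivatives $\Phi'$ and $\Phi''$ are bounded and vanish for $\|y\|\le\gamma/4$. Also,
$$\Phi'(y)=\psi(\|y\|)I+\psi'(\|y\|)\frac{y\otimes y}{\|y\|}$$
is self-adjoint and positive semidefinite, so $\|I-\eta\Phi'(y)\|\le1$ for small $\eta$. Finally, $\|\Phi'(y)-\Phi'(y')\|$ is at most a constant multiple of $\min\{\|y-y'\|,\tau\}$. By nondegeneracy and (2.18), we can therefore fix $\eta$ so small that $F_0$ satisfies (2.21).

*Step 3: the perturbation.* Let $\omega_n(y)=1-\psi(\|y-\gamma e_n\|)$ for $n\ge0$. The supports of these functions lie in $\{\|y\|\ge\gamma/2\}$ and have mutual distances at least $(\sqrt2-1)\gamma$. For $i=(j,k)$ and $0\le n\le j$, define an index $i[n]$ and a sign $\varepsilon(n,i)$ by
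$$\begin{aligned}i[n]&=(n,1),&\varepsilon(n,i)&=1&&\text{if }j>n,\\i[n]&=(n,k+1),&\varepsilon(n,i)&=\varepsilon_k\varepsilon_{k+1}&&\text{if }j=n.\end{aligned}$$
Put
$$\tilde\beta=\frac{2(1-\eta)\gamma m}{t^2U^2(K(m)-1)}.$$
Since $K(m)-1\ge m$ and $U\ge1$, we have $0<\tilde\beta\le(1-\eta)\beta$. Define $E_h$ by its components
$$E_{h,i}(\xi,y)=\beta\chi(\xi_i)\sum_{n=0}^j(-1)^n\varepsilon(n,i)\,\omega_n(y)\,\varphi_h\big((-1)^n\xi_{i[n]}\big),$$
$$E_{h,\circ}(\xi,y)=-\tilde\beta\sum_{n\ge0}\chi(\xi_{(n,1)})\,\omega_n(y)\,\varphi_h\big((-1)^n\xi_{(n,1)}\big)\,e_{n+1}.$$

Near any point, at most one value of $n$ contributes to these sums. For fixed $h$, the derivatives of each positive order of the components of $F_0$ and $E_h$ are bounded uniformly in the point and in the component. By Taylor's formula, $F_0$ and $E_h$ are $C^\infty$ maps of $X$ into itself.

The map $E_h$ vanishes on $B(0,\tau)$. The product rule and (2.22) give (i) of Lemma 2.5, because every term that does not contain $\varphi_h''$ is uniformly $O(h)$. On the support of $E_{h,i}$ we have $|\xi_i|\ge t-\delta$, and on that of $E_{h,\circ}$ we have $\|y\|\ge\gamma/2$. So (ii) holds with $A'=\max\{A,1-\eta\}$. Fix $h$ so that $F=F_0+E_h$ satisfies (A).

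*Step 4: one iteration.* Let $S_n$ be the set of points $(\xi,y)$ such that
$$y=\gamma e_n,\qquad\xi_{(j,k)}=(-1)^nt\ \text{ for }j\ge n,\qquad|\xi_{(j,k)}|\le t\ \text{ for }j<n.$$
Every point of $S_n$ has norm $t$. Let $x\in S_n$. By (2.22), $E_h(x)=0$ and $E_h'(x)=0$. Thus $F'(x)$ multiplies coordinate $i$ by $f'(\xi_i)\ge A$ and the $\ell^2$ component by $1-\eta$. It is invertible, and
$$\Delta_i=(-1)^ntU\ \ (j\ge n),\qquad\Delta_i=\frac{f(\xi_i)}{f'(\xi_i)}\ \ (j<n),\qquad\Delta_\circ=\gamma e_n.$$
Using (2.22) again, we find for $\zeta\in X$ that
$$(M\zeta)_i=\begin{cases}m\,\varepsilon(n,i)\,\zeta_{i[n]},&j\ge n,\\ m^{(i)}\zeta_i,&j<n,\end{cases}\qquad(M\zeta)_\circ=-\frac{(-1)^n\tilde\beta tU}{2(1-\eta)}\,\zeta_{(n,1)}\,e_{n+1}.$$
Here $m^{(i)}=f''(\xi_i)f(\xi_i)/(2f'(\xi_i)^2)$, so $|m^{(i)}|\le\beta f(t)/(2A^2)=m$. The $\ell^2$ component of $M$ has norm at most $\beta tU/2\le m$. Hence $\|M\|\le m<\bar m$, and the next iterate $(\xi',y')=x-H(M)\Delta$ is defined.

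Induction on $l$ gives, for $l\ge0$,
$$(M^l\Delta)_{(n,k)}=\varepsilon_k\varepsilon_{k+l}\,m^l(-1)^ntU,\qquad(M^l\Delta)_{(j,k)}=\varepsilon_l\,m^l(-1)^ntU\quad(j>n).$$
Consequently, for $l\ge1$,
$$(M^l\Delta)_\circ=-\frac{\gamma\varepsilon_lm^l}{K(m)-1}\,e_{n+1}.$$
Multiplying by $c_l$, summing and using (2.23), we obtain
$$y'=\gamma e_{n+1},\qquad\xi'_{(j,k)}=(-1)^nt\,(1-UK(m))=(-1)^{n+1}g_0(\tau)\,t\quad(j>n). \tag{2.24}$$

For $j\le n$, each new coordinate has the form $\xi_i'=\xi_i-\vartheta_if(\xi_i)/f'(\xi_i)$ with $|\vartheta_i-1|\le K(m)-1$. In particular, $0\le\vartheta_i\le K(m)$. The function $s\mapsto s-K(m)f(s)/A$ is nonincreasing. So for $0\le\xi_i\le t$,
$$t\ge\xi_i'\ge\xi_i-\frac{K(m)f(\xi_i)}A\ge t\,(1-UK(m))\ge-t.$$
By oddness, $|\xi_i'|\le t$ also holds for $-t\le\xi_i\le0$. Therefore, if $g_0(\tau)=1$, one iteration maps $S_n$ into $S_{n+1}$.

*Step 5: parts (a) and (b).* Let $R^+<\rho$. For $s<R^+$ we have
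$$\frac{s\,b(s)}{2(1-a(s))}\le q(s)<\bar m.$$
It follows that $a(R^+)<1$ and $q(R^+)\le\bar m<\kappa$. So $g_0$ is finite and continuous near $R^+$, and $g_0(R^+)=1$. Taking $\tau=R^+$ and $x_0\in S_0$ proves (a).

For (b), choose $\tau\in(0,t)$ with $g_0(\tau)\ge g_0(t)-\epsilon$, and apply (2.24) with $n=0$.

*Step 6: part (c).* Let $0\le s\le t<R$. If $v\ge1+a$ on $[0,R)$, the triangle inequality gives
$$V(s)\ge1+a(s)\ge1-a(t)+d(s,t).$$
If $w_0\ge w$ on $[0,R)$, the term $w_0(\cdot)+w_0(\cdot)$ can be omitted from $d_0$ on $[0,t]$. The map $\sigma\mapsto\max\{\sigma,s\}$ then does not increase $d_0$. Hence $d(s,t)\le a(t)$, and again $V(s)\ge1\ge1-a(t)+d(s,t)$.

In both cases $u=1+N$, and so $g=g_0$, on $[0,R)$. If $R<R^+$, continuity would give $g(R)=g_0(R)<1$, and then $g<1$ slightly beyond $R$. This contradicts (2.8). The remaining assertions follow from (a), (b) and Theorem 2.1. ∎

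**Proof of Theorem 2.3.** (a) Normalize as in Theorem 2.1 and let $0<|x|\le t_0$. Since $|F'-1|\le a(t_0)$ on $[-t_0,t_0]$, this bound and (2.15) give
$$\frac{1-a(t_0)}{1+a(t_0)}\le\frac\Delta x\le u(t_0),\qquad|M|\le q(t_0).$$
The derivation of (2.15) used only $a(t)<1$, so it applies here. By (2.17), the number $(\Delta/x)H_\alpha(M)$ lies in a compact subset of $(0,2)$ that does not depend on $x$. The next iterate is $x\big(1-(\Delta/x)H_\alpha(M)\big)$, so the iterates converge to $0$.

(b) Put $\tau=R_1$. As in Step 5, the bound $q<1$ on $[0,\tau)$ gives $a(\tau)<1$ and $q(\tau)\le1$. If $q(\tau)=1$, then $0\le u(\tau)H_\alpha(m)\le2$ for all $|m|<1$. This is impossible: as $m\uparrow1$, we have $|H_\alpha(m)|\to\infty$ for $\alpha\ne0$, while $u(\tau)H_0(m)\to2u(\tau)>2$.

Hence $q(\tau)<1$. Since (2.17) fails at $\tau$, continuity yields $m_*$ with $|m_*|\le q(\tau)$ and $u(\tau)H_\alpha(m_*)\in\{0,2\}$.

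For $0<\lambda<1$ and $|\nu|\le1$, consider the odd $C^\infty$ function
$$F(s)=f_\lambda(s)+\nu\beta_\lambda\operatorname{sgn}(s)\chi(s)\varphi_h(|s|).$$
By (2.19), (2.22) and Lemma 2.5, it satisfies (A) for small $h$. We have $F(t)=f_\lambda(t)$, $F'(t)=A_\lambda$ and $F''(t)=\nu\beta_\lambda$. So, provided $|\nu m_\lambda|<1$, method (1.3) sends $\pm t$ to $\pm t\big(1-U_\lambda H_\alpha(\nu m_\lambda)\big)$.

If $H_\alpha(m_*)=0$, use (2.20) to choose $\lambda<1$ with $m_\lambda\ge q(\tau)$, and put $\nu=m_*/m_\lambda$. Then $t$ is a fixed point.

If $u(\tau)H_\alpha(m_*)=2$, put $\nu=m_*/m_1$. Then $|\nu m_\lambda|\le|m_*|<1$ for all $\lambda\in[0,1]$. The continuous function $\lambda\mapsto U_\lambda H_\alpha(\nu m_\lambda)$ equals $1$ at $\lambda=0$, and by (2.20) it exceeds $2$ at $\lambda=1$. It therefore equals $2$ for some $\lambda\in(0,1)$, which gives the two-cycle.

(c) For $\alpha\ge0$ and $0\le q<1$, the function $H_\alpha$ is positive on $[-q,q]$ and its maximum there is $K(q)$. So (2.17) is equivalent to $g_0(t)<1$.

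For $\alpha<0$ and $R^+<\rho$, write $u=u(R^+)>1$ and $q=q(R^+)>0$. By Step 5, $uK(q)=2$, so $K(q)<2$ and $q<1$. For $|m|\le q$,
$$0<2-K(q)\le H_\alpha(m)\le1+q<K(q).$$
Thus (2.17) holds at $R^+$, and $R_1>R^+$. ∎

**Remark 2.6**

1. *Comparison with [2].* Take $\rho=\rho_0$ and $H=H_\alpha$. On $[0,r]$, the function $N$ is at most the first term of $\bar f$ in (1.4), and $u\le\bar u$, $q\le\bar q$. Moreover,
$$K(q)-1=\frac{q\,(1+(|\alpha|-1)q)}{1-q}\le\frac{\bar q\,(1+|\alpha-1|\bar q)}{1-\bar q}.$$
Hence $g\le\bar f$ and $R\ge r$. Now let the majorants be nondegenerate and $t>0$. Then $\bar q(t)>0$. Also $u(t)<\bar u(t)$, because at $\theta=1$ the expression (2.6) equals $1<v(t)/(1-w_0(t))$. So $g<\bar f$ on $(0,r]$, and $R>r$. Since $a\le w_0$, the uniqueness statement of Theorem 2.1 contains that of [2].

2. *The order.* We have $g_0(t)\ge q(t)\ge t\,b(t)/2$. If the majorants are nondegenerate and $b(0)>0$, Theorem 2.2(b) shows that the exponent $2$ in (2.13) cannot be raised with a constant depending only on the majorants and the method. Results such as [4, 10] use additional information on the variation of $F''$, and our optimality statements do not concern those smaller classes.

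3. *Other methods.* Theorems 2.1 and 2.2 also cover the family of Gutiérrez and Hernández [8], which includes the super-Halley method. For it, $H(m)=1+m/(1-2\vartheta m)$ and $K(m)=1+m/(1-2|\vartheta|m)$, and every real $\vartheta$ is allowed.

4. *The remaining case.* If neither alternative in (2.16) holds, we do not determine the optimal radius over all Banach spaces. For nondegenerate majorants with $R^+<\rho$, it lies in $[R,R^+]$. Example 3.1 bounds this gap for Lipschitz data.

## III. Numerical Examples

All decimal values are rounded. The values of $r$ are computed from (1.4) with $v=1+w_0$ and the other majorants stated below, so they differ from those printed in [2].

**Example 3.1** Let $w_0(t)=L_0t$, $w(t)=Lt$ and $z(t)=Z$, where $0<L_0\le b:=\min\{L,Z\}$, and let $\rho=1/L_0$. Here $d_0(s,t)=\min\{b|s-t|,L_0(s+t)\}$ already satisfies the triangle inequality. So $d=d_0$ and $a(t)=L_0t$. Put
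$$\Lambda=\frac{L_0(3b-L_0)}{b+L_0},\qquad\sigma=\frac t{2(1-L_0t)}.$$
Integration gives $N(t)=\Lambda\sigma$. Since $q(t)\ge b\sigma\to\infty$ as $t\uparrow\rho$, we have $R^+<\rho$.

If $v\ge1+w_0$, the optimal radius is $R=2\sigma/(1+2L_0\sigma)$, where $\sigma$ is the least positive root of
$$(1+\Lambda\sigma)\,K\big(b\sigma(1+\Lambda\sigma)\big)=2. \tag{3.1}$$
For $\alpha=\pm1$ this becomes $(1+\Lambda\sigma)(1+2b\sigma)=2$, whence
$$R=\frac4{4L_0+\Lambda+2b+\sqrt{(\Lambda+2b)^2+8b\Lambda}}. \tag{3.2}$$
For $L_0=b$, formula (3.2) gives $(7-\sqrt{17})/(8b)$. When $L_0=L=Z=1$, the radii are as follows.

| $\alpha$ | $r$ from [2] | $R$ (exact over Banach spaces) | $R_1$ (exact on $\mathbb R$) |
|---|---|---|---|
| $-1$ | 0.257 | 0.360 | 0.489 |
| $0$ (Chebyshev) | 0.271 | 0.414 | 0.414 |
| $1$ (Halley) | 0.290 | 0.360 | 0.360 |

For these majorants and an arbitrary $v$, we have
$$R\le R^+\le\tfrac{13}{12}R. \tag{3.3}$$
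To prove this, put $k=L_0/b\in(0,1]$. Since $V\ge1$, we have $p_t(s)\ge1-a(t)+\min\{a(t),d(s,t)\}$, and so $u-1\ge b\sigma(2k-k^2)$. Where $g$ is finite, it follows that
$$g-g_0=1+N-u\le b\sigma\,\frac{k(1-k)^2}{1+k},\qquad g_0\ge u-1+q\ge b\sigma(1+2k-k^2).$$
Now
$$(1+k)(1+2k-k^2)-12k(1-k)^2=1-9k+25k^2-13k^3\ge0,$$
because this cubic is at least $(1-9k/2)^2$ on $[0,1/3]$ and is increasing on $[1/3,1]$. Hence $g\le\frac{13}{12}g_0$.

The functions $N(t)/t$, $q(t)/t$ and $(K(m)-1)/m$ are nondecreasing, and therefore so is $g(t)/t$. For $t<R^+$ we get $g(12t/13)\le\frac{12}{13}g(t)\le g_0(t)<1$, which proves (3.3).

**Example 3.2** ([2, Example 3.1]) On the unit ball of $\mathbb R^3$ with the maximum norm, let
$$F(\xi_1,\xi_2,\xi_3)=\Big(e^{\xi_1}-1,\ \frac{e-1}2\xi_2^2+\xi_2,\ \xi_3\Big)^T,\qquad x^*=0.$$
Example 3.1 applies with $L_0=e-1$ and $L=Z=e^{1/(e-1)}$. We obtain
$$r=0.154,\ \ R=0.235\quad(\alpha=0),\qquad\quad r=0.166,\ \ R=0.204\quad(\alpha=1).$$

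**Example 3.3** ([2, Example 3.2]) On the unit ball of $C[0,1]$, let
$$F(x)(s)=x(s)-5\int_0^1s\theta\,x(\theta)^3d\theta,\qquad x^*=0.$$
With the constants $L_0=7.5$, $L=15$ and $Z=30$ of [2], we have $b=15$ and $\Lambda=12.5$. Then
$$r=0.0166,\ \ R=0.0372\quad(\alpha=0),\qquad\quad r=0.0186,\ \ R=\tfrac2{65}\approx0.0308\quad(\alpha=1).$$

**Example 3.4** Finally, consider the operator (1.2). Since $\int_0^1Q(s,t)dt\le1/8$, conditions (A) hold with $\rho=\rho_0\approx3.21$ and
$$z(t)=\frac{15\sqrt t+2}{64},\qquad w_0(t)=\frac{5t^{3/2}+t}{32},\qquad w(t)=z(\rho_0)\,t,\qquad v=1+w_0.$$
Here $w_0'=z$, so $d(s,t)=|w_0(t)-w_0(s)|$ and $b=z$. For Halley's method, $R$ is the root in $(0,\rho_0)$ of
$$\Big(1+\frac{6t^{3/2}+t}{64(1-w_0(t))}\Big)\Big(1+\frac{t\,z(t)}{1-w_0(t)}\Big)=2.$$
This gives $R=1.38$, while $r=1.17$.

In Examples 3.2–3.4, Theorem 2.2 shows that $R$ is optimal for the class of all operators with the stated majorants. The particular operator may have a larger ball of convergence.
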